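\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\numberwithin{equation}{section}

\newcommand{\pro}{{\mathbb P}}
\newcommand{\esp}{{\mathbb E}}
\newcommand{\var}{\operatorname{Var}}
\newcommand{\osc}{\operatorname{osc}}
\newcommand{\one}{{\mathbf 1}}
\newcommand{\cC}{{\mathcal C}}
\newcommand{\cU}{{\mathcal U}}
\newcommand{\cR}{{\mathcal R}}
\newcommand{\cM}{{\mathcal M}}
\newcommand{\cW}{{\mathcal W}}
\newcommand{\cF}{{\mathcal F}}
\newcommand{\bI}{{\mathbf I}}
\newcommand{\bJ}{{\mathbf J}}

\title{Optimal Rates and a Bootstrap Central Limit Theorem
for the Entropy of a Chain of Infinite Order}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\section*{Abstract}

We determine how accurately the entropy rate of a chain of infinite order can be
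estimated from $n$ symbols. The alphabet $A$ is finite, the transition
probabilities are bounded below, and their continuity rate is $O(e^{-cl})$. The
minimax error over such a class has exact order
$n^{-\min\{1/2,\,4c/(4c+\ln|A|)\}}$. We also find the optimal exponent in small
neighborhoods of each chain, in terms of its R\'enyi entropy rates $h_q$. In
particular, the rate $n^{-1/2}$ is locally attainable if $c$ is larger than
\[
\max_{m\ge2}\ \frac{1}{2m}\,h_{m/(2m-1)}\;,
\]
and no estimator attains it if $c$ is smaller. Above this threshold, and when the
limiting variance is positive, an estimator that uses no knowledge of the chain is
asymptotically normal. Resampling the excursions between returns of an initial
string then gives asymptotically exact confidence intervals.

\section{Introduction.}\label{intro}

In this paper we find how fast a chain of infinite order must lose memory for its
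entropy rate to be estimable with a prescribed accuracy. We consider chains on a
finite alphabet with transition probabilities bounded below, in which the influence
of the symbols more than $l$ steps back is $O(e^{-cl})$. For each such chain and each
$\rho\le1/2$ we compute a critical value $c_*(\rho)$. If $c>c_*(\rho)$, the
accuracy $n^{-\rho}$ is attained uniformly in a neighborhood of the chain. If
$c<c_*(\rho)$, it is attained in no neighborhood, by any method. This is our main
result. We also obtain the exact minimax rate over the whole class, and a bootstrap
central limit theorem for $c>c_*(1/2)$ when the limiting variance is positive.

The starting point is the work of Collet, Duarte and Galves (2005). They resample
the excursions of a chain between the occurrences of its initial string, extending a
method of Athreya and Fuh (1992) for Markov chains. They prove a bootstrap central
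limit theorem for the mean of a given function of finitely many symbols. Their
condition is $c>18\ln(1/\delta)$, where $\delta$ bounds the transition
probabilities from below. It allows them to choose an order $k$ so large that the
sample coincides with a sample of the canonical Markov approximation, and so small
that strings of length $k$ recur many times. We ask what remains possible when no
such order exists. The entropy is the natural test. It is the mean of the
function $-\ln p$, which is unknown and depends on the whole past, so the error of
the Markov approximation cannot be avoided.

The idea behind the formula for $c_*$ is the following. Take $S$ strings of length
$k$, each of probability $\pi\ll1/n$, and perturb the transitions after them by
amounts of order $r=e^{-ck}$. The term of degree $m$ in the expansion of the entropy
has size $S\pi r^m$. It can be detected only through the strings that occur at least
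$m$ times, and it is invisible when $S(n\pi)^mr^{2m}$ is small. Optimizing over the
set of strings produces one R\'enyi entropy for each $m$. Most of the work is to show
that there are no other obstructions. For this we expand the entropy in interactions
attached to all the substrings of a string. We then decide, separately for each
string and each product of interactions, whether to estimate it or to discard it.

Gabrielli, Galves and Guiol (2003) proved a central limit theorem for the empirical
conditional entropy of logarithmic order, for chains with fast enough exponential
loss of memory. At order $k$ the usual bounds on the two biases of that estimator are
$|A|^k/n$ and $e^{-2ck}$. Both can be made $o(n^{-1/2})$ only if
$c>\frac12\ln|A|$, whereas $c_*(1/2)\le\frac14\ln|A|$. Concentration inequalities
for empirical entropies are given by Chazottes and Maldonado (2011) and by Santana
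and Ferreira (2026). The estimator based on one return time has fluctuations of
order $(\ln n)^{-1/2}$; see Kontoyiannis (1998) and Collet, Galves and Schmitt
(1999). Han et al.\ (2018) found the sample complexity of the problem for reversible
Markov chains with many states, in a range of relaxation times. To our knowledge,
neither the minimax rate nor the threshold for the rate $n^{-1/2}$ was known for
chains of infinite order.

Several of our tools come from the theory of independent observations. The change of
regime in the global rate is the analogue of the one found by Bickel and Ritov (1988)
and Birg\'e and Massart (1995) for integral functionals of a density. Correcting a
preliminary estimate by unbiased estimates of Taylor terms is the method of Laurent
(1996). Kerkyacharian and Picard (1996) and Robins et al.\ (2008) use terms of higher
degree, with different resolutions in the different factors. Lower bounds from priors
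with matching moments appear in Lepski, Nemirovski and Spokoiny (1999) and, for the
entropy, in Wu and Yang (2016). The exponent $2/3$, which arises here for $m=2$, also
governs the testing problem of Valiant and Valiant (2017). In our problem no finite set
of degrees $m$ suffices for all chains, even on two symbols.

Section \ref{nota} contains the definitions and the three theorems, and Section
\ref{prel} some preliminary results. In Section \ref{corr} we construct and analyze the
correction term of the estimator. The theorems are proved in Sections
\ref{prooflocal}, \ref{proofglobal} and \ref{proofboot}.

\section{Notation, definitions and statement of the results.}\label{nota}

Let $A$ be a finite alphabet with $|A|\ge2$. Strings are written in the order of
time, and $|w|$ is the length of $w$. Let $p(a|x)$ be the probability of the symbol $a$
after the past $x=(\ldots,x_{-2},x_{-1})$. For $l\ge0$ put
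\[
\beta_l(p)=\sup\big\{|p(a|x)-p(a|y)|:\ a\in A,\ x_i=y_i \text{ for } -l\le i\le-1\big\}.
\]
Given $0<\delta<1/|A|$ and $c,L>0$, we denote by $\cC(\delta,c,L)$ the class of
kernels that satisfy the following hypotheses.

\medskip
\noindent${\bf H_1}$\quad $p(a|x)\ge\delta$ for all $a$ and $x$.

\medskip
\noindent${\bf H_2}$\quad $\beta_l(p)\le Le^{-cl}$ for all $l\ge0$.

\medskip
\noindent Thus forbidden transitions are excluded. Each of these kernels has a unique
stationary chain $(X_t)_{t\in\mathbb Z}$, of which we observe $X_1,\ldots,X_n$. We write
$\mu(w)=\pro(X_1\cdots X_{|w|}=w)$. The entropy rate is
\[
h=h(p)=-\esp\ln p(X_0|\ldots,X_{-2},X_{-1})\;.
\]
For $0<q\le1$ let
\[
Z_k(q)=\sum_{w\in A^k}\mu(w)^q\;,\qquad
\Lambda(q)=\lim_{k\to\infty}\frac1k\ln Z_k(q)\;.
\]
The function $\Lambda$ is convex and $\Lambda(1)=0$. For $q<1$, the R\'enyi entropy rate
is $h_q=\Lambda(q)/(1-q)$. It is continuous and nonincreasing in $q$, and
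$0<h_q\le\ln|A|$. For integers $m\ge2$ and $0<\rho\le2/3$ we define
\begin{equation}\label{cm}
c_m(\rho)=\frac{\rho\,(m-1)}{m\,(m-2\rho)}\;h_{m(1-\rho)/(m-\rho)}\;,
\qquad c_*(\rho)=\max_{m\ge2}c_m(\rho)\;.
\end{equation}
As $m\to\infty$, $c_m(\rho)$ tends to zero uniformly in $\rho$ and in the chain. Hence
the maximum exists, and $c_*$ is continuous and strictly increasing, with $c_*(0+)=0$.

The minimax risk over a set $\cU$ of kernels is
\[
\cR_n(\cU)=\inf_{T}\ \sup_{p'\in\cU}\ \esp_{p'}\big|T(X_1,\ldots,X_n)-h(p')\big|\;,
\]
where the infimum is over all estimators. For $p\in\cC(\delta,c,L)$ and
$0<\zeta<\delta/2$ we use the neighborhood
\[
\cU_\zeta=\Big\{p':\ \sup_{a,x}|p'(a|x)-p(a|x)|\le\zeta,\quad
\beta_l(p')\le\beta_l(p)+\zeta e^{-cl}\ \text{ for all }l\Big\}.
\]
It depends on $c$ as well as on $p$. The center $p$ may lose memory faster than
$e^{-cl}$.

We now describe the estimator. Let
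\[
g=\lceil(\ln n)^2\rceil,\qquad k_0=\Big\lfloor\frac{\ln n}{\ln\ln n}\Big\rfloor,\qquad
M=\lceil(\ln\ln n)^2\rceil,\qquad N=\lfloor n/g^3\rfloor .
\]
From the beginning of the sample we take $(M+1)N$ \emph{windows} of $g$ symbols, each
followed by a gap of $g$ symbols. We divide them into groups $0,1,\ldots,M$ of $N$
windows each. Let $\hat\mu_i(v)$ be the proportion of the windows of group $i$ that
begin with $v$. The rest of the sample is the \emph{main stretch}
$Y_1,\ldots,Y_{n'}$, and $n'/n\to1$.

Group $0$ provides the preliminary estimate
\[
\hat p(a|u)=\frac{N\hat\mu_0(ua)+1}{N\hat\mu_0(u)+|A|}\;,\qquad |u|\le k_0\;.
\]
For a longer string or a past $u$, we evaluate $\hat p(a|u)$ on the last $k_0$ symbols
of $u$. Put $\hat f_t=-\ln\hat p(Y_t|Y_{t-k_0}\cdots Y_{t-1})$, and let $\bar f$ be the
mean of $\hat f_t$ over $k_0<t\le n'$. Our estimator is
\begin{equation}\label{esti}
\hat h_{n,\rho}=\bar f-\hat K_2\;,\qquad\text{truncated to }[0,\ln|A|]\;.
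\end{equation}
The correction $\hat K_2$ is computed from the windows, by formula (\ref{Khat}) below with
$k=g-1$. The estimator depends only on the sample, the alphabet and $\rho$.

\begin{theorem}\label{local}
Let $p\in\cC(\delta,c,L)$ and $0<\rho\le1/2$, and let $c_*$ be computed for the chain
with kernel $p$.
\begin{itemize}
\item[(a)] If $c>c_*(\rho)$, then for every sufficiently small $\zeta>0$
\[
\sup_{p'\in\cU_\zeta}\esp_{p'}\big|\hat h_{n,\rho}-h(p')\big|=O(n^{-\rho})\;.
\]
\item[(b)] If $c<c_*(\rho)$, then $n^\rho\,\cR_n(\cU_\zeta)\to\infty$ for every
$\zeta\in(0,\delta/2)$.
\end{itemize}
\end{theorem}

The optimal local exponent is therefore $\sup\{\rho\le1/2:c_*(\rho)<c\}$. The theorem
does not decide the case $c=c_*(\rho)$. The threshold for the rate $n^{-1/2}$ is
\[
c_*(1/2)=\max\Big\{\frac{h_{2/3}}4,\ \frac{h_{3/5}}6,\ \frac{h_{4/7}}8,\ \ldots\Big\}.
\]
This list cannot be cut off at a fixed place. For independent binary symbols with
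probabilities $\pi$ and $1-\pi$ we have $h_q\sim\pi^q/(1-q)$ as $\pi\to0$, so the
maximizing index tends to infinity. At the other extreme, for independent uniform
symbols, all the $h_q$ equal $\ln|A|$. The maximum is then at $m=2$, because
\begin{equation}\label{mtwo}
\frac{m-1}{m(m-2\rho)}<\frac1{4(1-\rho)}\qquad\text{for }m\ge3\;.
\end{equation}
This is the hardest case, and over the whole class we obtain the rate up to a constant
factor.

\begin{theorem}\label{global}
Let $0<\delta<1/|A|$ and $c,L>0$, and put $\rho=\min\{1/2,\,4c/(4c+\ln|A|)\}$. There is a
constant $C$ such that, for all large $n$,
\[
C^{-1}n^{-\rho}\le\cR_n\big(\cC(\delta,c,L)\big)\le C\,n^{-\rho}\;.
\]
\end{theorem}

To obtain confidence intervals we apply the resampling scheme of Collet, Duarte and
Galves to the main stretch. Let $k_0=R_0<R_1<\cdots<R_J\le n'$ be the times at which an
occurrence of $Y_1\cdots Y_{k_0}$ ends. The $i$-th excursion has length
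$D_i=R_i-R_{i-1}$ and sum $S_i=\sum_{R_{i-1}<t\le R_i}\hat f_t$. Draw $i_1,\ldots,i_J$
independently and uniformly from $\{1,\ldots,J\}$. With $\hat h=\hat h_{n,1/2}$, put
\[
\hat h^*=\hat h+\frac{S_{i_1}+\cdots+S_{i_J}}{D_{i_1}+\cdots+D_{i_J}}
-\frac{S_1+\cdots+S_J}{D_1+\cdots+D_J}\;,
\]
and $\hat h^*=\hat h$ if $J=0$. We write $\pro^*$ for the probability given the sample.
We need one more hypothesis, in which the limit always exists.

\medskip
\noindent${\bf H_3}$\quad
$\displaystyle\sigma^2=\lim_{n\to\infty}n^{-1}\var\big(\ln\mu(X_1\cdots X_n)\big)>0$.

\begin{theorem}\label{boot}
Assume ${\bf H_1}$, ${\bf H_2}$ and ${\bf H_3}$, with $c>c_*(1/2)$. Then
$\sqrt n(\hat h-h)$ converges in distribution to ${\cal N}(0,\sigma^2)$, and
\[
\sup_{x\in\mathbb R}\Big|\pro^*\big(\sqrt n(\hat h^*-\hat h)\le x\big)
-\pro\big(\sqrt n(\hat h-h)\le x\big)\Big|\longrightarrow0
\]
in probability. In particular this holds whenever $c>\frac14\ln|A|$.
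\end{theorem}

The limit law is the same as for $-n^{-1}\ln\mu(X_1\cdots X_n)$, which can be computed
only if the chain is known. These results are asymptotic. The correction is a sum over all
strings of length $g$, and we make no claim about its computational cost or its behavior
in small samples.

\section{Preliminary results}\label{prel}

Throughout, $n$ is large and $C$ denotes a constant that may change from line to line. In
the proofs of the upper bounds, all estimates are uniform over $\cC(\delta,c,L)$.

The canonical Markov approximation of order $k$ has the transition probabilities
$p(a|w)=\mu(wa)/\mu(w)$, $w\in A^k$. We denote its entropy rate by $h^{[k]}$. Since $p(a|w)$
is an average of $p(a|x)$ over the pasts ending in $w$, it is at least $\delta$ and lies
within $\beta_k$ of each of these values. Bounding the relative entropy by the $\chi^2$
divergence, we get
\begin{equation}\label{markov}
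0\le h^{[k]}-h\le|A|\,\beta_k^2/\delta\le Ce^{-2ck}\;.
\end{equation}
Also $\delta^{|w|}\le\mu(w)\le(1-\delta)^{|w|}$. We write $\pro(v|x)$ for the probability
that the string $v$ comes immediately after the past $x$.

\begin{lemma}\label{basic}
There are constants $\Gamma,C,\gamma>0$ with the following properties.
\begin{itemize}
\item[(i)] $\Gamma^{-1}\mu(v)\le\pro(v|x)\le\Gamma\mu(v)$ for all $v$ and $x$. In
particular $\Gamma^{-1}\le\mu(uv)/(\mu(u)\mu(v))\le\Gamma$.
\item[(ii)] $\Gamma^{-1}e^{k\Lambda(q)}\le Z_k(q)\le\Gamma e^{k\Lambda(q)}$ for $0<q\le1$.
\item[(iii)] Given any past up to time $0$, the law of $(X_t)_{t>l}$ is within
$Ce^{-\gamma l}$ of its stationary law in total variation.
\end{itemize}
\end{lemma}

\begin{proof}
If the pasts $x$ and $y$ share their last $j\ge0$ symbols, then
\begin{equation}\label{ratio}
\pro(v|x)\le\exp\Big(\sum_{l\ge j}\beta_l/\delta\Big)\,\pro(v|y)\;.
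\end{equation}
The case $j=0$ gives (i). Hence $\Gamma Z_k(q)$ is submultiplicative and $Z_k(q)/\Gamma$
is supermultiplicative, which gives the existence of $\Lambda$ and (ii).

Property (iii) is due to Bressaud, Fern\'andez and Galves (1999). We recall their argument to
make the uniformity clear. Couple two chains maximally at each step. The length of their
current run of agreements dominates the Markov chain that jumps from $l$ to $0$ with
probability $\min\{1-\delta,|A|Le^{-cl}\}$, and to $l+1$ otherwise. The return time to $0$ of
this chain has a defective law with exponentially decreasing weights. So the time of its last
visit to $0$ has an exponential tail.
\end{proof}

By (iii), the joint law of the windows and the main stretch is within
$Cne^{-\gamma g}\le n^{-2}$ of the product of their laws. Our estimators are bounded. We
may therefore assume from now on that the windows are independent, and that the main stretch
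belongs to a stationary chain $(Y_t)_{t\in\mathbb Z}$ independent of them. We denote by $\cF_t$
the past of this chain up to time $t$, and by $\esp_0$ the expectation given group $0$.

For a string $v=v_1\cdots v_j$ define
\[
\nu(v)=\prod_{i=1}^j\hat p(v_i|v_1\cdots v_{i-1})\;,\qquad G(v)=\frac{\mu(v)}{\nu(v)}\;,
\]
both equal to $1$ on the empty string. For each $j$, $\nu$ is a probability on $A^j$. Let $v^-$
and ${}^-v$ be $v$ without its last and without its first symbol. These operations leave the
empty string unchanged. For a function $\varphi$ on strings put
\[
\nabla\varphi(v)=\varphi(v)-\varphi(v^-)-\varphi({}^-v)+\varphi({}^-v^-)\;.
\]
We shall work with the two families of interactions
\[
\ell=\nabla\ln G\qquad\text{and}\qquad\theta=\nabla G\;.
\]
The first decays with the length of the string. The second is linear in $\mu$, so it can be
estimated without bias. Write $v_I$ for the substring of $v$ on an interval $I$ of positions.
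Telescoping gives
\begin{equation}\label{mobius}
\ln G(v)=\sum_I\ell(v_I)\;,
\end{equation}
where the sum is over all nonempty intervals of positions of $v$. Finally, let $\eta=e^{-ck_0}$.

\begin{lemma}\label{pilot}
There is an event $\Omega_0$, determined by group $0$ and of probability at least $1-n^{-2}$,
on which $\sup_{a,x}|\hat p(a|x)-p(a|x)|\le C\eta$ and, for $1\le|v|\le g$,
\[
|\ell(v)|\le C\min\{e^{-c|v|},\eta\}\;,\qquad
|G(v)-1|+|\theta(v)|\le Cg^2\eta\le\tfrac12\;.
\]
\end{lemma}

\begin{proof}
Let $\Omega_0$ be the event that $|\hat\mu_0(u)-\mu(u)|\le n^{-2/5}$ whenever $|u|\le k_0+1$.
Hoeffding's inequality gives the bound on its probability. Since $\delta^{k_0+1}=n^{-o(1)}$, on
$\Omega_0$ we have $|\hat p(a|u)-p(a|u)|\le n^{-1/3}$ for $|u|\le k_0$. As $\eta=n^{-o(1)}$, the
first assertion follows. For $v=aub$,
\[
\ell(v)=\ln\frac{p(b|au)}{\hat p(b|au)}-\ln\frac{p(b|u)}{\hat p(b|u)}\;.
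\]
If $|u|<k_0$, both terms are $O(n^{-1/3})$, and so is $\ell(v)$ when $|v|=1$. If $|u|\ge k_0$, the
two values of $\hat p$ cancel and $|\ell(v)|\le\beta_{|u|}/\delta$. This proves the bound on $\ell$.
The other bounds follow from (\ref{mobius}).
\end{proof}

The next lemma uses the martingale decomposition of Gordin (1969). Let
$f_t=-\ln p(Y_t|\ldots,Y_{t-1})$.

\begin{lemma}\label{mart}
On $\Omega_0$, and given group $0$, we can write
\[
f_t-h=\Delta_t+U_{t-1}-U_t\;,\qquad
\hat f_t-\esp_0\bar f=\hat\Delta_t+\hat U_{t-1}-\hat U_t\;,
\]
where $(\Delta_t)$ and $(\hat\Delta_t)$ are stationary martingale differences for $(\cF_t)$, all
the terms are bounded by $C$, and $|\hat\Delta_t-\Delta_t|\le C\sqrt\eta$. In particular
$\esp\Delta_0^2=\sigma^2$ and $\esp_0|\bar f-\esp_0\bar f|\le Cn^{-1/2}$.
\end{lemma}

\begin{proof}
Let $\osc_l$ denote the largest oscillation of a function when its last $l$ arguments are fixed.
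We have $\osc_lf_t\le Ce^{-cl}$ and $|\hat f_t-f_t|\le C\eta$. Since $\hat f_t$ depends on $k_0+1$
symbols, also $\osc_l\hat f_t\le Ce^{-cl}$. Let $\varphi_t$ be $f_t$ or $\hat f_t$. Replacing it by
a function of its last $\lfloor t/2\rfloor$ arguments and using Lemma \ref{basic}(iii), we get
$|\esp_0(\varphi_t|\cF_0)-\esp_0\varphi_t|\le Ce^{-\gamma't}$ for some $\gamma'>0$. Define $U_t$
and $\hat U_t$ as $\sum_{s>t}(\esp_0(\varphi_s|\cF_t)-\esp_0\varphi_s)$. This gives the two
decompositions, and
\[
|\hat U_t-U_t|\le C\sum_{s\ge1}\min\{\eta,e^{-\gamma's}\}\le C\sqrt\eta\;.
\]
Finally $-\ln\mu(Y_1\cdots Y_n)=f_1+\cdots+f_n+O(1)$ by Lemma \ref{basic}(i), which identifies
$\sigma^2$.
\end{proof}

\section{The correction term}\label{corr}

Fix $0<\rho\le1/2$ and an order $k$ with $k_0\le k<g$, and put
\[
\varepsilon=n^{-\rho}e^{-\sqrt{\ln n}}\;.
\]
We write $a\lesssim b$ if $a\le\exp((\ln\ln n)^C)\,b$ for some constant $C$ and all large $n$. A
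factor of this size is negligible compared with $e^{\sqrt{\ln n}}$. In turn, every fixed power of
$e^{\sqrt{\ln n}}$ is negligible compared with $1/\eta$. All the bounds of this section hold on
$\Omega_0$.

In this section $w=w_0\cdots w_k$ ranges over $A^{k+1}$. We introduce one variable $z_I$ for each
nonempty interval $I\subset\{0,\ldots,k\}$. There are at most $g^2$ of them. Let $\ell[w]$ and
$\theta[w]$ be the vectors $(\ell(w_I))_I$ and $(\theta(w_I))_I$. Put $x=\sum_{I\not\ni k}z_I$ and
$y=\sum_{I\ni k}z_I$, and define
\[
F_2(z)=e^x(ye^y-e^y+1)\;,\qquad F_3(z)=F_2(z)-\tfrac12e^{2x}(e^y-1)^2\;.
\]
For $d=2,3$, the Taylor series of $F_d$ has no terms of degree less than $d$. We want to estimate
\[
K_d=\sum_w\nu(w)F_d(\ell[w])\;.
\]
Indeed, at $z=\ell[w]$ we have $e^x=G(w^-)$ and $e^{x+y}=G(w)$ by (\ref{mobius}). Both have mean
$1$ under $\nu$. Therefore
\begin{align}
K_2&=\sum_w\mu(w)\ln\frac{p(w_k|w^-)}{\hat p(w_k|w^-)}=\esp_0\bar f-h^{[k]}\;,\label{K2}\\
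K_2-K_3&=\frac12\sum_w\frac{\xi(w)^2}{\nu(w)}\;,\qquad
\xi(w)=\mu(w)-\mu(w^-)\hat p(w_k|w^-)\;.\label{K3}
\end{align}
The case $d=3$ is needed only for Theorem \ref{global}.

By (\ref{mobius}) again, $\theta[w]=\Phi(\ell[w])$ for a map $\Phi$ that does not depend on $w$ or on
the chain. Its component $\Phi_I$ is obtained by applying $\nabla$ to the function
$I\mapsto\exp(\sum_{I'\subset I}z_{I'})$, with endpoints deleted in place of symbols. Thus
\[
\Phi_I(z)=z_I+\text{terms of degree at least }2\;.
\]
We identify a monomial $z^\bI=z_{I_1}\cdots z_{I_j}$ with the list $\bI=(I_1,\ldots,I_j)$, written in a
fixed order and with repetitions allowed. Its degree is $|\bI|=j$. The number of lists of degree at most
$M$ is $\lesssim1$. The next lemma lets us estimate any chosen set of monomials through $\theta$, while the
error is expressed through $\ell$.

\begin{lemma}\label{elim}
Let $\cM$ be any set of monomials with degrees in $[d,M]$. There is a polynomial
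$Q(z)=\sum_{\bI\in\cM}a_\bI z^\bI$, depending only on $\cM$, $d$, $k$ and $M$, such that
$\sum|a_\bI|\lesssim1$ and
\[
|F_d(z)-Q(\Phi(z))|\lesssim\frac1n+\sum_{\bI\notin\cM,\ d\le|\bI|\le M}|z^\bI|
\]
whenever $\max_I|z_I|\le C\eta$. The bounds are uniform in $\cM$.
\end{lemma}

\begin{proof}
Start with $E_d=F_d$. For $j=d,\ldots,M$, let $Q_j$ be the sum of the terms of $E_j$ that have degree $j$
and belong to $\cM$, and put $E_{j+1}=E_j-Q_j\circ\Phi$. The series $Q_j\circ\Phi-Q_j$ has only terms of
degree greater than $j$. By induction, $E_{j+1}$ has no term of degree less than $d$, and no term of
degree at most $j$ in $\cM$. Let $Q=\sum_jQ_j$ and $E=E_{M+1}=F_d-Q\circ\Phi$.

Let $\|\cdot\|$ be the sum of the absolute values of the Taylor coefficients of degree at most $M$. It is
submultiplicative. The explicit formulas show that $\|F_d\|$ and all the $\|\Phi_I\|$ are at most
$B=g^{CM}$. Hence $\|E_{j+1}\|\le(1+B^M)\|E_j\|$, and
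\[
\|Q\|+\|E\|\le\exp(CM^3\ln g)\lesssim1\;.
\]
This bounds the terms of $E$ of degree at most $M$.

On the complex polydisc of radius $g^{-2}$, the functions $F_d$ and $\Phi_I$ are bounded by $C$. So there
$|E|\le C+C^M\|Q\|\lesssim1$. By Cauchy's inequalities for $s\mapsto E(sz)$, the terms of degree greater
than $M$ have a sum $\lesssim(Cg^2\eta)^{M+1}$. This is at most $1/n$, because $Mk_0/\ln n\to\infty$.
\end{proof}

We now choose the monomials. Let $\bJ=(J_1,\ldots,J_m)$ be a list of intervals, with $m\le M$. Their
boundaries cut $\{0,\ldots,k\}$ into at most $2m+1$ segments. For a segment $B$, let $s_B$ be the number of
intervals of the list that contain it. Put
\[
V_\bJ(w)=n^{-m}\prod_{B:\,s_B\ge1}\nu(w_B)^{1-s_B}\;.
\]
We shall see that $V_\bJ(w)$ measures the variance caused by estimating the monomial $\bJ$ at $w$. We say
that $w$ is \emph{admissible} for $\bJ$ if
\[
\sum_{w'}\nu(w')V_\bJ(w')\one\{V_\bJ(w')\le V_\bJ(w)\}\le\varepsilon^2\;.
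\]
Taking an admissible string with the largest value of $V_\bJ$, we see that
\begin{equation}\label{budget}
\sum_{w\text{ admissible for }\bJ}\nu(w)V_\bJ(w)\le\varepsilon^2\;.
\end{equation}
Let $\cM(w)$ be the set of lists $\bI$ with $d\le|\bI|\le M$ such that $w$ is admissible for every sublist
of $\bI$ of degree at least $2$. Let $Q_w$ be the polynomial given by Lemma \ref{elim} for $\cM(w)$, and let
$a_\bI(w)$ be its coefficients. With $\hat\theta_i=\nabla(\hat\mu_i/\nu)$, we define
\begin{equation}\label{Khat}
\hat K_d=\sum_w\nu(w)\sum_{\bI\in\cM(w)}a_\bI(w)\prod_{i=1}^{|\bI|}\hat\theta_i(w_{I_i})\;.
\end{equation}
This expression involves no unknown quantity. The factors of each product come from different groups, so
\begin{equation}\label{mean}
\esp_0\hat K_d=\sum_w\nu(w)Q_w(\theta[w])\;.
\end{equation}

\begin{lemma}\label{variance}
We have $\esp_0(\hat K_d-\esp_0\hat K_d)^2\lesssim\varepsilon^2$.
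\end{lemma}

\begin{proof}
Let $e_i=(\hat\mu_i-\mu)/\nu$, so that $\hat\theta_i=\theta+\nabla e_i$. Note that $e_i$ vanishes on the empty
string. Expanding the products, we write $\hat K_d-\esp_0\hat K_d$ as a sum of $\lesssim1$ terms of the form
\[
T=\sum_w\nu(w)b(w)\prod_{i\in S}e_i(w_{I'_i})\;.
\]
Here $\bI$ is a fixed list, $S$ is a nonempty set of its indices, and $I'_i$ is a nonempty interval obtained
from $I_i$ by deleting none, one or both of its endpoints. By Lemmas \ref{pilot} and \ref{elim},
\[
|b(w)|\lesssim\eta^{|\bI|-|S|}\,\one\{\bI\in\cM(w)\}\;.
\]
The vectors $(e_i(v))_{|v|=|I'_i|}$, $i\in S$, are independent and centered. As a quadratic form, the
covariance of each is at most the diagonal matrix with entries $\mu(v)/(N\nu(v)^2)\le2/(N\nu(v))$. Such
inequalities are preserved by tensor products. Grouping the strings $w$ according to their restriction to
$U=\bigcup_{i\in S}I'_i$, and using the Cauchy--Schwarz inequality in each group, we get
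\[
\esp_0T^2\le\sum_w\nu(w)b(w)^2\;\nu\{w':w'=w\text{ on }U\}\prod_{i\in S}\frac2{N\nu(w_{I'_i})}\;.
\]
On all strings of length at most $g$, $\nu$ and $\mu$ agree within a factor $2$. By Lemma \ref{basic}(i),
restoring the at most $2M$ deleted symbols, and then factorizing each probability over the segments of
$\bJ=(I_i)_{i\in S}$, costs a factor at most $C^{M^2}$. Also $(n/N)^M\lesssim1$. Thus
\[
\esp_0T^2\lesssim\sum_w\nu(w)b(w)^2V_\bJ(w)\;.
\]
If $|S|\ge2$, then $b$ vanishes on the strings that are not admissible for $\bJ$, and (\ref{budget}) applies.
If $|S|=1$, then $V_\bJ=1/n$ and $|b|\lesssim\eta$, and $\eta^2/n\le\varepsilon^2$.
\end{proof}

It remains to bound what has been discarded. This is where the numbers $c_m$ enter.

\begin{lemma}\label{discard}
Let $\bJ$ be a list of degree $m\in[2,M]$ and put $r_\bJ=\exp(-c\sum_i|J_i|)$. If $\rho\le\rho'\le2/3$ and
$c\ge c_m(\rho')$, then
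\[
r_\bJ\;\nu\{w:\ w\text{ is not admissible for }\bJ\}\lesssim n^{-\rho'}e^{2\sqrt{\ln n}}\;.
\]
\end{lemma}

\begin{proof}
Let $t=\rho'/(m-\rho')$, so that $0<t\le1/2$. Since $1-t(m-1)=m(1-\rho')/(m-\rho')$, the hypothesis
$c\ge c_m(\rho')$ is the case $s=m$ of the inequality
\begin{equation}\label{convex}
\Lambda\big(1-t(s-1)\big)\le c(1-t)s\;.
\end{equation}
This inequality is obvious for $s=1$. By convexity it holds for $1\le s\le m$.

Let $W=\sum_w\nu(w)V_\bJ(w)^t$. We factorize $\nu(w)$ over the segments, and use Lemma \ref{basic}(ii),
(\ref{convex}) and the identity $\sum_Bs_B|B|=\sum_i|J_i|$. This gives
\[
W\lesssim n^{-mt}\prod_{B:\,s_B\ge1}Z_{|B|}\big(1-t(s_B-1)\big)\lesssim n^{-mt}\,r_\bJ^{-(1-t)}\;.
\]
Define $\lambda$ by $\lambda^{1-t}W=\varepsilon^2$. Then
$\sum_w\nu(w)V_\bJ(w)\one\{V_\bJ(w)\le\lambda\}\le\varepsilon^2$, so every $w$ with $V_\bJ(w)\le\lambda$ is
admissible. By Markov's inequality the remaining strings have mass at most
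\[
W\lambda^{-t}=W^{1/(1-t)}\varepsilon^{-2t/(1-t)}\lesssim r_\bJ^{-1}\,(n^m\varepsilon^2)^{-t/(1-t)}\;.
\]
To conclude, note that $t/(1-t)=\rho'/(m-2\rho')\le1$ and
$n^m\varepsilon^2\ge n^{m-2\rho'}e^{-2\sqrt{\ln n}}$.
\end{proof}

\begin{proposition}\label{key}
Suppose that $\rho_m\in[\rho,2/3]$ and $c\ge c_m(\rho_m)$ for every $m\ge2$. Then, for $d=2,3$,
\[
\esp_0|\hat K_d-K_d|\lesssim\varepsilon+e^{2\sqrt{\ln n}}\max_{2\le m\le M}\eta^{(d-m)_+}\,n^{-\rho_m}\;.
\]
\end{proposition}

\begin{proof}
By (\ref{mean}) and Lemma \ref{elim},
\[
|\esp_0\hat K_d-K_d|\lesssim\frac1n+\sum_{d\le|\bI|\le M}\ \sum_{w:\,\bI\notin\cM(w)}\nu(w)\prod_i|\ell(w_{I_i})|\;.
\]
If $\bI\notin\cM(w)$, then $w$ is not admissible for some sublist $\bJ$ of degree $m\ge2$. By Lemma
\ref{pilot}, the product is at most $C^Mr_\bJ\,\eta^{|\bI|-m}$, and $|\bI|-m\ge(d-m)_+$. The number of pairs
$(\bI,\bJ)$ is $\lesssim1$. Lemmas \ref{discard} and \ref{variance} finish the proof.
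\end{proof}

\section{Proof of Theorem \ref{local}}\label{prooflocal}

We begin with part (a). All the kernels of $\cU_\zeta$ belong to $\cC(\delta/2,c,L+1)$. By Lemma
\ref{basic}(i), the law $\mu'$ associated with $p'\in\cU_\zeta$ satisfies
\[
|\ln\mu'(w)-\ln\mu(w)|\le C+2\zeta|w|/\delta\;.
\]
So its function $\Lambda$ is within $2\zeta/\delta$ of that of $p$. For all $m$ beyond a fixed value,
$c\ge c_m(2/3)$ holds for every chain. By continuity in the finitely many other cases, there are
$\rho'\in(\rho,2/3]$ and $\zeta>0$ such that $c\ge c_m(\rho')$ for all $m$ and all the chains of $\cU_\zeta$.

We apply Proposition \ref{key} with $d=2$, $k=g-1$ and $\rho_m=\rho'$. Together with (\ref{markov}) and
(\ref{K2}), it shows that on $\Omega_0$, uniformly over $\cU_\zeta$,
\begin{equation}\label{linear}
\esp_0\big|(\bar f-\hat K_2-h)-(\bar f-\esp_0\bar f)\big|=o(n^{-\rho})\;.
\end{equation}
Part (a) follows from Lemma \ref{mart}, since truncation does not increase the error and
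$\pro(\Omega_0^c)\le n^{-2}$.

\medskip
For part (b) we perturb the canonical Markov approximations of $p$. From now on in this section, constants
may depend on $p$ and on a fixed integer $m\ge2$. If the chain consists of independent uniform symbols, we allow
only $m=2$. Put $\alpha_w(a)=\mu(aw)/\mu(w)$, which is at least $\delta/\Gamma$. Given symbols $a_0\ne a_1$ and
$b_0\ne b_1$, let
\[
\psi_w(a,b)=\frac{(\one_{a=a_0}-\one_{a=a_1})(\one_{b=b_0}-\one_{b=b_1})}{\alpha_w(a)\,p(b|w)}\;,\qquad
\omega_j(w)=\sum_{a,b}\alpha_w(a)p(b|w)\psi_w(a,b)^j\;.
\]
The functions $\psi_w$ are uniformly bounded. A \emph{border} of a string is a proper prefix that is also a
suffix.

\begin{lemma}\label{words}
Let $0<q<1$. One can choose $a_0,a_1,b_0,b_1$, constants $C$ and $j_0$, and sets ${\cal G}_k\subset A^k$ such
that, for large $k$:
\begin{itemize}
\item[(i)] $\omega_m(w)\ge1/C$ for all $w\in{\cal G}_k$;
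\item[(ii)] no string of ${\cal G}_k$ has a border of length $j_0$ or more;
\item[(iii)] $\sum_{w\in{\cal G}_k}\mu(w)^q\ge Z_k(q)/C$.
\end{itemize}
\end{lemma}

\begin{proof}
We have
\[
\omega_m(w)=\big(\alpha_w(a_0)^{1-m}+(-1)^m\alpha_w(a_1)^{1-m}\big)\big(p(b_0|w)^{1-m}+(-1)^mp(b_1|w)^{1-m}\big)\;.
\]
We first find strings $u$ and $u'$ such that (i) holds for all $w$ that begin with $u$ and end with $u'$. For even
$m$ we take them empty.

For odd $m$, the kernel is not identically $1/|A|$. By continuity there are $u'$, $b_0$ and $b_1$ such that
$p(b_1|w)-p(b_0|w)\ge1/C$ for all $w$ ending with $u'$. There are also $u_0$ and $a_0$ with
$\alpha_{u_0}(a_0)<1/|A|$. Now $\alpha_{u_0}$ is an average of the $\alpha_u$ over the strings $u$ of any given
length that begin with $u_0$. So there are arbitrarily long $u$ with $\alpha_u(a_0)\le\alpha_{u_0}(a_0)$, and for
each of them some $a_1$ has $\alpha_u(a_1)\ge1/|A|$. By (\ref{ratio}), $\alpha_{uv}(a)/\alpha_u(a)\to1$ as
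$|u|\to\infty$, uniformly in $a$ and $v$. A long enough $u$ therefore gives $\alpha_w(a_1)-\alpha_w(a_0)\ge1/C$ for
all $w$ beginning with $u$.

By Lemma \ref{basic}, the strings that begin with $u$ and end with $u'$ contribute at least a fixed positive fraction
of $Z_k(q)$. A string with a border of length $j$ is determined by its first $k-j$ symbols. So these strings contribute
at most $Z_{k-j}(q)\le\Gamma^2e^{-j\Lambda(q)}Z_k(q)$. As $\Lambda(q)>0$, we can remove them for all $j\ge j_0$ and keep
(iii), provided $j_0$ is large.
\end{proof}

Let $\cW\subset{\cal G}_k$ be nonempty and let $0<r\le e^{-ck}$. For $\tau\in[0,1]^\cW$, extended by zero outside $\cW$,
we define a Markov kernel of order $k+1$ by
\[
p_\tau(b|aw)=p(b|w)\big(1+r\tau_w\psi_w(a,b)\big)\;,\qquad w\in A^k\;.
\]
For large $k$ this is a probability kernel, and
\begin{equation}\label{member}
\sup|p_\tau-p|\le\beta_k(p)+Cr\;,\qquad\beta_l(p_\tau)\le\beta_l(p)+Cr\,\one_{l\le k}\;.
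\end{equation}
Moreover $\sum_a\mu(aw)p_\tau(b|aw)=\mu(wb)$. Hence, for every $\tau$, the stationary law of $k+1$ consecutive symbols
is given by $\mu$.

\begin{lemma}\label{priors}
Put $\Theta=r^m\sum_{w\in\cW}\mu(w)$. There is $\kappa>0$, independent of $n$, $k$, $r$ and $\cW$, with the following
property. If $k$ is large and
\begin{equation}\label{three}
\max_{w\in\cW}n\mu(w)\le1\;,\qquad r^{2m}\sum_{w\in\cW}(n\mu(w))^m\le\kappa\;,\qquad
r^4\sum_{w\in\cW}\mu(w)^2\le\kappa\,\Theta^2\;,
\end{equation}
then $\cR_n(\{p_\tau:\tau\in[0,1]^\cW\})\ge\kappa\,\Theta$.
\end{lemma}

\begin{proof}
Let $\pi_0$ give mass $2^{1-m}\binom mj$ to $j/m$ for each even $j\in[0,m]$, and let $\pi_1$ do the same for odd $j$.
These probabilities have the same moments of order less than $m$, and different moments of order $m$. Under prior $i$,
the $\tau_w$ are independent with law $\pi_i$. Let $P_i$ be the resulting law of the sample.

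We first compare the entropies. The difference $h^{[k]}-h(p_\tau)$ is the conditional mutual information of $a$ and $b$
given $w$. Expanding $(1+y)\ln(1+y)$ and using $\omega_1=0$, we get
\[
h^{[k]}-h(p_\tau)=\sum_{w\in\cW}\mu(w)\sum_{j\ge2}\frac{(-r\tau_w)^j}{j(j-1)}\,\omega_j(w)\;.
\]
Let $\bar h_i$ be the mean of $h(p_\tau)$ under prior $i$. In $\bar h_0-\bar h_1$ the terms with $j<m$ cancel, and those
with $j>m$ are $O(r\Theta)$. By Lemma \ref{words}(i), $|\bar h_0-\bar h_1|\ge\Theta/C$. The prior variances of
$h(p_\tau)$ are at most $Cr^4\sum_\cW\mu(w)^2\le C\kappa\Theta^2$.

Next we compare $P_0$ and $P_1$. They agree on the first $k+1$ symbols. At any later time, the coordinates of $\tau$ are
independent under the posterior. Suppose that the last $k+1$ symbols are $aw$ with $w\in\cW$, and that the parameter
$\tau_w$ has already been used in $j$ transitions. Let $\psi^1,\ldots,\psi^j$ be the values of $\psi_w$ at these
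transitions. Under $P_i$ the next symbol has law $p(b|w)(1+r\bar\tau_i\psi_w(a,b))$, where
\[
\bar\tau_i=\frac{\int s\prod_{l\le j}(1+rs\psi^l)\,d\pi_i(s)}{\int\prod_{l\le j}(1+rs\psi^l)\,d\pi_i(s)}\;.
\]
If $j\le m-2$, then $\bar\tau_0=\bar\tau_1$. In all cases $|\bar\tau_0-\bar\tau_1|\le C(jr)^{m-1}$. This is trivial if
$jr\sup|\psi_w|>1/2$. Otherwise the denominators are at least $1/2$, the coefficient of $s^l$ in the product is at most
$(jr\sup|\psi_w|)^l$ in absolute value, and only the indices $l\ge m-1$ contribute to the differences.

Let $N_w$ be the number of occurrences of $w$ in the sample. By the chain rule, the relative entropy satisfies
\[
{\rm KL}(P_0,P_1)\le Cr^{2m}\sum_{w\in\cW}\sup_\tau\esp_{p_\tau}\big(N_w^{2m-1}\one\{N_w\ge m\}\big)\;.
\]
By (\ref{member}), Lemma \ref{basic}(i) holds for all the $p_\tau$ with a common constant. Two occurrences of $w$ overlap
in fewer than $j_0$ symbols. So, given the past up to the end of one occurrence, the probability that another ends at a
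given later time is at most $C\mu(w)$. The factorial moment of order $j$ of $N_w$ is thus at most $(Cn\mu(w))^j$. The
expectation above is at most a constant times the sum of these moments over $m\le j\le2m-1$. By (\ref{three}),
${\rm KL}(P_0,P_1)\le C\kappa$.

For small $\kappa$, Pinsker's inequality shows that $P_0$ and $P_1$ are within $1/4$ in total variation. Then every
estimator $T$ satisfies
\[
\int|T-\bar h_0|\,dP_0+\int|T-\bar h_1|\,dP_1\ge\tfrac34|\bar h_0-\bar h_1|\;.
\]
For small $\kappa$, the prior standard deviations of $h(p_\tau)$ are also at most $|\bar h_0-\bar h_1|/8$. So one of the two
Bayes risks of $T$ is at least $|\bar h_0-\bar h_1|/4$.
\end{proof}

We can now prove part (b). Choose $m$ with $c<c_m(\rho)$. For independent uniform symbols we can take $m=2$, by
(\ref{mtwo}). Let $q=m(1-\rho)/(m-\rho)$. Decreasing $\rho$ slightly only strengthens the conclusion, so we may assume that
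the convex function $\Lambda$ is differentiable at $q$. Put $\lambda=-\Lambda'(q)$ and $s=\Lambda(q)+q\lambda$.

Under the probability $\mu(w)^q/Z_k(q)$, the mean of $\mu(w)^x$ is $Z_k(q+x)/Z_k(q)$. By Lemma \ref{basic}(ii) and Markov's
inequality with small $x$ of either sign, $-k^{-1}\ln\mu(w)$ tends to $\lambda$ in probability. With Lemma \ref{words}(iii),
this gives sets $\cW_k\subset{\cal G}_k$ such that
\[
\mu(w)=e^{-\lambda k+o(k)}\ \text{ uniformly on }\cW_k\;,\qquad|\cW_k|=e^{sk+o(k)}\;.
\]
Their total mass is at most $1$, so $s\le\lambda$. Hence $(1-q)s\ge\Lambda(q)$. Since $\rho\le1/2$, it follows that
\begin{equation}\label{slarge}
s\ge h_q>\frac{cm(m-2\rho)}{\rho(m-1)}\ge2mc\;.
\end{equation}
Put $\lambda_1=\lambda-s+mc>0$ and $\lambda_2=\lambda-s/m+2c$. Then
\[
\rho\lambda_2-\lambda_1=\frac{m-\rho}m(s-q\lambda)-(m-2\rho)c=(m-2\rho)\big(c_m(\rho)-c\big)>0\;.
\]
Choose $\lambda_3$ with $\lambda_1/\rho<\lambda_3<\lambda_2$. Take $k=\lceil(\ln n)/\lambda_3\rceil$, $r=e^{-ck}/k$ and
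$\cW=\cW_k$.

The first condition in (\ref{three}) holds for large $n$, because $\lambda_3<\lambda_2<\lambda$ by (\ref{slarge}). The left
side of the second is $e^{m(\lambda_3-\lambda_2)k+o(k)}$, which tends to zero. The third holds because $s>(2m-4)c$. By
(\ref{member}), all the $p_\tau$ belong to $\cU_\zeta$ for large $n$. Lemma \ref{priors} gives
\[
\cR_n(\cU_\zeta)\ge e^{-\lambda_1k+o(k)}=n^{-\lambda_1/\lambda_3+o(1)}\;.
\]
Since $\lambda_1/\lambda_3<\rho$, Theorem \ref{local} is proved.

\section{Proof of Theorem \ref{global}}\label{proofglobal}

The lower bound $C^{-1}n^{-1/2}$ holds for every $c$. To see this, take a nonuniform probability vector with entries greater
than $\delta$. Move it by a small multiple of $n^{-1/2}$ in a direction in which the entropy has nonzero derivative. The two
laws of $n$ independent symbols are then within $1/4$ in total variation, and their entropies differ by at least
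$C^{-1}n^{-1/2}$. Since the class decreases with $c$, it remains to treat $c\le\frac14\ln|A|$. In that case let
\[
k=\Big\lceil\frac{2\ln n}{4c+\ln|A|}\Big\rceil\;.
\]
Both $e^{-2ck}$ and $|A|^{k/2}/n$ are of exact order $n^{-\rho}$, and $n\le|A|^{k/2}e^{2ck}\le|A|^k$.

For the lower bound we apply Lemma \ref{priors} to independent uniform symbols, with $m=2$, $q=1/2$, $\cW={\cal G}_k$ and
$r=\kappa'e^{-ck}$. The set $\cW$ contains a fixed positive fraction of $A^k$. If the constant $\kappa'$ is small, then
(\ref{three}) holds for large $n$, and all the $p_\tau$ belong to $\cC(\delta,c,L)$ by (\ref{member}). The risk is therefore at
least $r^2/C$, which is of order $n^{-\rho}$.

For the upper bound we estimate $K_3$ and $K_2-K_3$ separately, for this value of $k$. We have
$c=\rho\ln|A|/(4(1-\rho))$ and $h_q\le\ln|A|$, so $c\ge c_2(\rho)$ for every chain. By (\ref{mtwo}), and since $c_m\to0$
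uniformly, there is $\rho'\in(\rho,2/3]$ such that $c\ge c_m(\rho')$ for every chain and all $m\ge3$. On $\Omega_0$,
Proposition \ref{key} gives
\[
\esp_0|\hat K_3-K_3|\lesssim\varepsilon+e^{2\sqrt{\ln n}}\big(\eta\,n^{-\rho}+n^{-\rho'}\big)\;.
\]
Hence this error is $o(n^{-\rho})$.

The quadratic term (\ref{K3}) must be estimated from a positive fraction of the sample. Split the main stretch into two
halves separated by $g$ symbols. As before, we may treat them as independent. For $v\in A^k$, let $\hat\xi_j(va)$ be the mean of
\[
\one\{Y_{t-k}\cdots Y_{t-1}=v\}\big(\one\{Y_t=a\}-\hat p(a|v)\big)
\]
over the times $t$ for which $[t-k,t]$ lies in half $j$. Then $\esp_0\hat\xi_j=\xi$. We claim that on $\Omega_0$, for every
function $\varphi$ on $A^{k+1}$,
\begin{equation}\label{cov}
\esp_0\Big(\sum_w\varphi(w)\big(\hat\xi_j(w)-\xi(w)\big)\Big)^2\le\frac Cn\|\varphi\|^2\;,\qquad
\|\varphi\|^2=\sum_w\mu(w)\varphi(w)^2\;.
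\end{equation}
Indeed, $\sum_w\varphi(w)\hat\xi_j(w)$ is the mean of the stationary variables
\[
\chi_t=\varphi(Y_{t-k}\cdots Y_t)-\sum_a\hat p(a|Y_{t-k}\cdots Y_{t-1})\,\varphi(Y_{t-k}\cdots Y_{t-1}a)\;.
\]
By ${\bf H_1}$, the $L^2$ norm of $\chi_t$ is at most $C\|\varphi\|$. By Lemma \ref{pilot}, that of $\esp_0(\chi_t|\cF_{t-1})$ is
at most $C\eta\|\varphi\|$. So the covariances at lags $1,\ldots,2g$ contribute at most $Cg\eta\|\varphi\|^2$. At each larger lag,
Lemma \ref{basic}(iii) bounds the covariance by
\[
Ce^{-\gamma g}\max\varphi^2\le Ce^{-\gamma g}\delta^{-k-1}\|\varphi\|^2\le\|\varphi\|^2/n\;,
\]
since $k=O(\ln n)$. This proves (\ref{cov}).

Let $\hat Q=\frac12\sum_w\hat\xi_1(w)\hat\xi_2(w)/\nu(w)$. By independence and (\ref{cov}),
\[
\esp_0\big(\hat Q-(K_2-K_3)\big)^2\le\frac Cn\sum_w\frac{\xi(w)^2}{\nu(w)}+\frac{C|A|^{k+1}}{n^2}
\le\frac{C\eta^2}n+Cn^{-2\rho}\;.
\]
Take as estimator $\bar f-\hat Q-\hat K_3$, truncated to $[0,\ln|A|]$, with $\bar f$ now computed on the first half. By
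(\ref{markov}), (\ref{K2}) and Lemma \ref{mart}, its risk is $O(n^{-\rho})$ uniformly over the class. Theorem \ref{global} is proved.

\section{Proof of Theorem \ref{boot}}\label{proofboot}

We condition on group $0$ and work on $\Omega_0$. By (\ref{linear}) with $\rho=1/2$ and by Lemma \ref{mart},
\[
\sqrt n\,(\bar f-\hat K_2-h)=\frac1{\sqrt n}\sum_{t=k_0+1}^{n'}\Delta_t+o_P(1)\;.
\]
The central limit theorem for stationary ergodic square integrable martingale differences (Billingsley 1961) shows that the
right side converges in distribution to ${\cal N}(0,\sigma^2)$. Hypotheses ${\bf H_1}$ and ${\bf H_3}$ imply $0<h<\ln|A|$. So with
probability tending to one the truncation has no effect, and the first assertion follows.

We turn to the bootstrap. A given string of length $k_0$ is absent from a given stretch of $\lfloor n^{1/8}\rfloor$ symbols with
probability at most
\[
(1-\delta^{k_0})^{\lfloor n^{1/8}/k_0\rfloor}=\exp(-n^{1/8-o(1)})\;.
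\]
Hence, with probability tending to one, all the excursions have length at most $n^{1/8}$, including the final incomplete one. On
this event $\sum_iD_i\sim n$. Also $\esp J\le k_0+n(1-\delta)^{k_0}=o(n)$.

Let $\tilde f=\sum_iS_i/\sum_iD_i$. Put $T_i=S_i-\tilde fD_i$, and let $T'_i$ be the sum of the $\hat\Delta_t$ over the $i$-th
excursion. By Lemma \ref{mart}, $\tilde f-\esp_0\bar f=O_P(n^{-1/2})$ and
\[
\sum_i(T_i-T'_i)^2\le CJ+2(\tilde f-\esp_0\bar f)^2\sum_iD_i^2=o_P(n)\;.
\]
Let $B_t$ be the sum of the $\hat\Delta_s$ over the times $s<t$ in the same excursion as $t$. It is $\cF_{t-1}$-measurable. On the
event above, $|B_t|\le Cn^{1/8}$ and
\[
\sum_i(T'_i)^2=\sum_{t=k_0+1}^{n'}\hat\Delta_t^2+2\sum_{t=k_0+1}^{n'}\hat\Delta_tB_t\one\{|B_t|\le Cn^{1/8}\}+O(n^{1/4})\;.
\]
The second sum on the right is a martingale with $L^2$ norm $O(n^{5/8})$. The first is $n\sigma^2+o_P(n)$, by Lemma \ref{mart} and
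the ergodic theorem. Therefore $n^{-1}\sum_iT_i^2\to\sigma^2$ in probability.

Finally,
\[
\sqrt n\,(\hat h^*-\hat h)=\frac n{D_{i_1}+\cdots+D_{i_J}}\cdot\frac{T_{i_1}+\cdots+T_{i_J}}{\sqrt n}\;.
\]
Given the sample, the sum of the $D_{i_j}$ has mean $\sum_iD_i\sim n$ and variance at most $\sum_iD_i^2\le n^{9/8}$. So the first
factor tends to $1$. The $T_{i_j}$ are independent and centered, they are bounded by $Cn^{1/8}$, and their sum has variance
$\sum_iT_i^2$. By the Berry--Esseen inequality, the conditional distribution function of the second factor converges uniformly, in
probability, to that of ${\cal N}(0,\sigma^2)$. Together with the first assertion, this proves Theorem \ref{boot}.

\end{document}
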